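\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{The Optimal Smoothing Parameter for Zeroth-Order Stochastic\\ Convex Optimization with Inexact Finite Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

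\begin{document}
\maketitle

\begin{abstract}
This paper asks how much numerical stability a large smoothing parameter can buy in zeroth-order stochastic convex optimization. We consider $T$ finite differences of $L$-Lipschitz losses over a domain of diameter $D$ in $\R^d$, each with radius at most $\mu$ and an adversarial error at most $\Delta$ in its numerator. We determine the minimax error in all of these parameters, up to logarithmic factors. The error that can be tolerated at the optimal rate $LD\sqrt{d/T}$ grows linearly in $\mu$ until $\mu_\star=D\sqrt{d/\min\{T,d^2\}}$ and then stops growing. Moreover, a method whose radii all greatly exceed $\mu_\star$ loses the optimal rate even with exact values. Hence the usual choice $D\sqrt{d/T}$ is the right one when $T\le d^2$, and too small for longer runs. The upper bound comes from a new method, \underline{p}recision-\underline{r}obust \underline{o}ptimization with a \underline{s}moothing \underline{e}llipsoid (PROSE). It finds an $\epsilon$-suboptimal point with $\tilde\OO(dL^2D^2/\epsilon^2)$ calls under errors of size $\tilde\Omega(\epsilon/d)$, and it can be run without knowing $L$ or $\Delta$.
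\end{abstract}

\section{Introduction}

We consider the problem
\begin{align}\label{eq:prob}
\min_{x\in\X} f(x)\triangleq\E_\xi[F(x;\xi)],
\end{align}
where $\X\subseteq\R^d$ is compact and convex with diameter $D$, and each $F(\cdot\,;\xi)$ is convex and $L$-Lipschitz. Two-point methods replace the gradient by
\begin{align}\label{eq:fd}
\frac{d}{2\mu}\big(F(x+\mu v;\xi)-F(x-\mu v;\xi)\big)v,
\end{align}
where $v$ is a random unit vector and $\mu$ is the smoothing parameter \cite{flaxman,nesterov,duchi,shamir17}. After $T$ calls they reach the error $\epsilon\asymp LD\sqrt{d/T}$, which is optimal \cite{duchi,shamir17}.

With exact values, every sufficiently small $\mu$ gives this rate. Ren and Luo \cite{renluo} nevertheless compare algorithms by the size of $\mu$. Their parameter-free method POEM uses $\mu_t=\bar r_t\sqrt{d/(t+1)}$ with $\bar r_t\le D$, and they count its large size as an advantage, because (\ref{eq:fd}) divides any error by $\mu$. Their analysis assumes exact values, and their $\mu_t$ still tends to zero. This suggests a question about all algorithms:
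\begin{center}
\emph{How much stability does a smoothing parameter $\mu$ buy at the optimal rate,\\ and how large should $\mu$ be?}
\end{center}

Existing results on inexact values do not settle it. The estimator (\ref{eq:fd}) has a smoothing error $L\mu$, so its analysis requires $\mu\lesssim\epsilon/L$. It then tolerates errors of order $\epsilon^2/(LD\sqrt d)$ \cite{lirisk,gasnikov,dvinskikh}. Li and Risteski \cite{lirisk} showed that, up to logarithms, polynomially many unrestricted queries tolerate the error $\max\{\epsilon^2/(LD\sqrt d),\epsilon/d\}$ and no more. The level $\epsilon/d$ is attained by the simulated annealing of Belloni et al.\ \cite{belloni}, which treats the error as a fixed function of the point and uses $\tilde\OO(d^{7.5}/\epsilon^2)$ calls in the stochastic case. Faster samplers based on stochastic values are now available \cite{gopi,chen}, but they also rely on a fixed potential, which errors in differences need not define. Recent work studies deterministic errors for several function classes \cite{pasechnyuk} and history-dependent errors for highly smooth objectives \cite{loginov}. We know of no method for Problem (\ref{eq:prob}) that was shown to combine the optimal complexity with the tolerance $\epsilon/d$.

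Adaptive non-isotropic smoothing has been developed for one-point bandit feedback \cite{bubeck,lattimore,fokkema,bakhtiari}. The closest algorithm to ours is that of Lattimore and Gy\"orgy \cite{lattimore}, which is analyzed under centered noise. It uses a quadratic lower model that is valid on a focus region, and pays for the smoothing error with a log-determinant. We take this plan from their work.

In this paper, we show that the minimax error for radius at most $\mu$ and error level $\Delta$ is $\tilde\Theta(\min\{LD,\RR\})$, where
\begin{align}\label{eq:rate}
\RR\triangleq LD\sqrt{\frac dT}+\frac{D\Delta\sqrt d}{\mu}+\min\Big\{\big(LD\Delta\sqrt d\,\big)^{1/2},\ d\Delta\Big\}.
\end{align}
For $\epsilon=LD\sqrt{d/T}$, the condition $\RR\lesssim\epsilon$ is equivalent to
\begin{align}\label{eq:tol}
\Delta\lesssim\frac{\epsilon\,\min\{\mu,\mu_\star\}}{D\sqrt d},
\qquad\text{where}\qquad
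\mu_\star\triangleq\max\Big\{\frac{\epsilon}{L},\frac{D}{\sqrt d}\Big\}=D\sqrt{\frac{d}{\min\{T,d^2\}}}.
\end{align}
Thus a radius below $\mu_\star$ loses stability in proportion. We also show that keeping every radius above $\mu_\star$ loses accuracy in proportion. When $T>d^2$, the bound (\ref{eq:tol}) is attained by our method PROSE, which improves the tolerance of (\ref{eq:fd}) by the factor $\tilde\Omega(\sqrt T/d)$ at the same complexity, up to logarithms. Table~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering
\caption{Radius, number of calls and tolerated error for accuracy $\epsilon$, up to constants and logarithms. The second row assumes that the error is a fixed function of the point.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Algorithms & Radius & Calls & Tolerated error\\
\midrule
SGD with (\ref{eq:fd}) \cite{shamir17,gasnikov,dvinskikh} & $\epsilon/L$ & $dL^2D^2/\epsilon^2$ & $\epsilon^2/(LD\sqrt d)$\\ \addlinespace
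Simulated annealing \cite{belloni} & unrestricted & $d^{7.5}L^2D^2/\epsilon^2$ & $\epsilon/d$\\ \addlinespace
PROSE (Theorem \ref{thm:prose}) & $\mu\le D/\sqrt d$ & $dL^2D^2/\epsilon^2$ & $\epsilon\mu/(D\sqrt d)$\\
 & $\mu=D/\sqrt d$ & $dL^2D^2/\epsilon^2$ & $\epsilon/d$\\
\midrule
Limit (Theorem \ref{thm:lower}) & at most $\mu$ & polynomial & $\epsilon\min\{\mu,\mu_\star\}/(D\sqrt d)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

This section fixes the oracle model and describes the two kinds of smoothing that we use.

\subsection{Notation and Assumptions}

We write $\norm{\cdot}$ for the Euclidean and spectral norms and $\norm{\cdot}_F$ for the Frobenius norm. The uniform distributions on the unit ball and the unit sphere are $\mathbb U(\mathbb B^d)$ and $\mathbb U(\mathbb S^{d-1})$. The map $\clip_b$ is the projection onto $[-b,b]$. Tildes hide powers of $\log(2T)$. We always assume $T\ge d$, since otherwise $\RR$ exceeds the trivial error $LD$.

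\begin{assumption}\label{asm:f}
The set $\X$ is compact and convex with diameter $D>0$. For every $\xi$, the function $F(\cdot\,;\xi)$ is convex and $L$-Lipschitz on $\R^d$. We let $x_\star$ be a minimizer of $f$ over $\X$.
\end{assumption}

\begin{assumption}\label{asm:oracle}
A call consists of two points $y,y'\in\R^d$. The oracle draws a fresh sample $\xi$ and returns $F(y;\xi)-F(y';\xi)+e$ with $|e|\le\Delta$. The error $e$ may depend on $y$, $y'$, $\xi$ and the entire past, including all random numbers drawn by the algorithm so far.
\end{assumption}

This model covers errors of size $\Delta/2$ in each of the two values, as well as rounding of their difference. The internal arithmetic of the algorithm is exact.

\begin{definition}
The radius of a call is $\norm{y-y'}/2$. An algorithm has radius at most $\mu$ (respectively, at least $\mu$) if all of its calls do.
\end{definition}

\subsection{Randomized Smoothing}

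We first recall what the estimator (\ref{eq:fd}) achieves. The proofs for this section are in Appendix~\ref{app:basic}.

\begin{lemma}[cf.\ \cite{gasnikov,dvinskikh}]\label{lem:iso}
Under Assumptions \ref{asm:f} and \ref{asm:oracle}, projected SGD with the estimator (\ref{eq:fd}) and a suitable radius at most $\mu$ has expected error
\[
\OO\Big(LD\sqrt{d/T}+D\Delta\sqrt d/\mu+(LD\Delta\sqrt d\,)^{1/2}\Big).
\]
\end{lemma}

A central difference discards the even part of the function. Comparing a point of the sphere with a point of the ball retains it, and so also measures curvature.

\begin{lemma}\label{lem:mom}
Let $\phi:\R^d\to\R$ be convex and Lipschitz, and let $v\sim\mathbb U(\mathbb S^{d-1})$ and $u\sim\mathbb U(\mathbb B^d)$ be independent. Define $g=\E[\nabla\phi(u)]$ and $H=\E[\nabla\phi(u)u^\top]$. Then
\[
d\,\E[(\phi(v)-\phi(u))v]=g
\qquad\text{and}\qquad
d\,\E[(\phi(v)-\phi(u))vv^\top]=H\succeq0.
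\]
\end{lemma}

\section{Zeroth-Order Optimization with a Smoothing Ellipsoid}

PROSE (Algorithm \ref{alg}) replaces the scalar smoothing parameter by an invertible matrix $C_t$. It compares a random boundary point of the ellipsoid $x_t+C_t\mathbb B^d$ with a random interior point. If the boundary point is worse, the center moves away from it and the ellipsoid contracts in that direction. If it is better, the opposite happens. The rank-one update resembles Shor's space dilation \cite{shor} and covariance matrix adaptation \cite{hansen}. An iteration costs $\OO(d^2)$ operations and one projection.

Given a confidence level $\delta\in(0,1)$, we set
\begin{align}\label{eq:par}
\begin{split}
&\ell=\log\frac{10T^2}{\delta},\qquad
\nu=\min\Big\{\mu,\frac{D}{\sqrt d\,\ell^{3/2}}\Big\},\qquad
W=\frac{8D}{\nu},\qquad
\beta=W\sqrt{\frac{2\ell}{d}},\\
&b=6L\nu\sqrt{\frac{\ell}{d}},\qquad
\gamma=\frac1{200}\min\Big\{\frac{\sqrt{d/T}}{b\,\ell^{3/2}},\ \frac{d}{T\Delta\sqrt\ell}\Big\}.
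\end{split}
\end{align}
The second term in $\gamma$ is omitted when $\Delta=0$.

\begin{algorithm}[t]
\caption{PROSE}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\X$ and the parameters in (\ref{eq:par})
\State $C_0=(\nu/2)I$
\For{$t=0,\dots,T-1$}
\State draw $v_t\sim\mathbb U(\mathbb S^{d-1})$ and $u_t\sim\mathbb U(\mathbb B^d)$ independently
\State \textbf{if} $\norm{C_t(v_t-u_t)}>2\mu$ \textbf{then} stop and output $x_0$ \label{line:guard}
\State $Y_t=\clip_b\big(\text{response to the call }(x_t+C_tv_t,\ x_t+C_tu_t)\big)$, \quad $a_t=\gamma Y_t$
\State $C_{t+1}=C_t(I+a_tv_tv_t^\top)^{-1}$
\State $z_{t+1}=x_t-\beta a_tC_{t+1}v_t$
\State $x_{t+1}=\argmin_{x\in\X}\norm{C_{t+1}^{-1}(x-z_{t+1})}$
\EndFor
\State \textbf{Output:} $\bar x_T=\frac1T\sum_{t<T}x_t$
\end{algorithmic}
\end{algorithm}

The reason for using a matrix is that the two requirements on $\mu$ concern different directions. The smoothing error comes from directions in which $f$ is curved. Oracle errors are most harmful in flat directions, where a small slope must be followed over a long distance. By Lemma \ref{lem:mom}, the mean contraction of the ellipsoid is, to first order, proportional to the curvature. The ellipsoid can therefore stay wide where $f$ is flat.

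\section{The Complexity Analysis}\label{sec:upper}

The proofs omitted from this section are in Appendix \ref{app:upper}. We work in the coordinates of the current ellipsoid and define
\[
\phi_t(w)\triangleq f(x_t+C_tw),\qquad
w_t\triangleq C_t^{-1}(x_\star-x_t),\qquad
\Phi_t\triangleq\tfrac12\norm{w_t}^2+2\beta\log\det C_t .
\]
Let $\tau$ be the first $t\le T$ with $\norm{C_t}>\nu$ or $\norm{w_t}>W$, and let $\tau=T$ if there is none. Line \ref{line:guard} does not stop the algorithm at any $t<\tau$. We write $\E_t$ and $\PP_t$ for conditioning on everything that precedes iteration $t$.

The main inequality strengthens the gradient inequality by a quadratic term, at the price of a trace. In the potential $\Phi_t$, the quadratic term pays for the contraction of the ellipsoid, and the log-determinant pays for the trace.

\begin{lemma}\label{lem:model}
In the setting of Lemma \ref{lem:mom}, let $\beta>0$ and $w\in\R^d$, and suppose $|\ip{\nabla\phi}{w}|\le M$ almost everywhere. Then
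\[
\beta\ip gw+w^\top Hw-2\beta\tr H\le\beta\big(\phi(w)-\phi(0)\big)+M\,\E\big(|\ip uw|-\beta\big)_+ .
\]
\end{lemma}

Let $Z_t\triangleq F(x_t+C_tv_t;\xi_t)-F(x_t+C_tu_t;\xi_t)$ be the exact difference. The analysis uses only the following three properties of $Z_t$.

\begin{lemma}\label{lem:size}
For $t<\tau$, we have
\[
\E_t[Z_t\mid v_t,u_t]=\phi_t(v_t)-\phi_t(u_t),\qquad |Z_t|\le2L\nu,\qquad \PP_t(|Z_t|>b)\le5\mathrm e^{-\ell}.
\]
\end{lemma}

Next, we show that the errors can neither inflate the ellipsoid nor collapse it.

\begin{lemma}\label{lem:shape}
With probability at least $1-7T^2\mathrm e^{-\ell}$, all $t\le\tau$ satisfy
\[
\norm{C_t}\le\nu\qquad\text{and}\qquad\log\det(C_0C_t^{-1})\le d\ell/2 .
\]
\end{lemma}

Lemmas \ref{lem:mom}, \ref{lem:model} and \ref{lem:size} give the decrease of the potential.

\begin{proposition}\label{prop:pot}
With probability at least $1-3T\mathrm e^{-\ell}$, all $t\le\tau$ satisfy
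\[
\Phi_t+\frac{\gamma\beta}{d}\sum_{k<t}\big(f(x_k)-f(x_\star)\big)\le\Phi_0+\frac{W^2}{15}.
\]
\end{proposition}

We now obtain the guarantee for PROSE. Unlike the usual bound for (\ref{eq:fd}), it has no term $L\mu$.

\begin{theorem}\label{thm:prose}
Under Assumptions \ref{asm:f} and \ref{asm:oracle}, PROSE has radius at most $\mu$, and with probability at least $1-\delta$,
\[
f(\bar x_T)-f(x_\star)\le\OO\bigg(\ell^{3/2}LD\sqrt{\frac dT}+\frac{D\Delta\sqrt d}{\mu}+\ell^{3/2}d\Delta\bigg).
\]
\end{theorem}

\begin{proof}
The events of Lemma \ref{lem:shape} and Proposition \ref{prop:pot} hold together with probability at least $1-10T^2\mathrm e^{-\ell}=1-\delta$. By (\ref{eq:par}), we have $\norm{w_0}\le W/4$ and $\beta d\ell=\sqrt{2d}\,\ell^{3/2}W\le\sqrt2W^2/8$. Therefore
\[
\frac12\norm{w_\tau}^2+\frac{\gamma\beta}{d}\sum_{k<\tau}\big(f(x_k)-f(x_\star)\big)\le\Big(\frac1{32}+\frac{\sqrt2}8+\frac1{15}\Big)W^2\le\frac{W^2}3 .
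\]
Every term of the sum is nonnegative, so $\norm{w_\tau}<W$. Since also $\norm{C_\tau}\le\nu$, we have $\tau=T$. Jensen's inequality gives
\[
f(\bar x_T)-f(x_\star)\le\frac{dW^2}{3\gamma\beta T}=\OO\bigg(\ell^{3/2}LD\sqrt{\frac dT}+\frac{D\Delta\sqrt d}{\nu}\bigg).
\]
Substituting the value of $\nu$ completes the proof.
\end{proof}

The better of Theorem \ref{thm:prose} and Lemma \ref{lem:iso} gives the rate (\ref{eq:rate}). Like POEM on a bounded domain, the resulting method does not have to know $L$. It does not have to know $\Delta$ either.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{asm:f} and \ref{asm:oracle}, there is an algorithm with $T$ calls and radius at most $\mu$ whose error is $\tilde\OO(\RR)$ with probability at least $0.9$. For $\mu\le D$, the error $\tilde\OO(\RR)$ is also attained with probability at least $0.8$ by an algorithm that knows only $\X$, $\mu$ and $T$, has radius at most $\mu$, and makes $\OO(T\log^2(2T))$ calls.
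\end{theorem}

\section{Lower Bounds for Small and Large Smoothing Parameters}\label{sec:lower}

In the two theorems below, $\X$ is a Euclidean ball of diameter $D$. The algorithm may be randomized, knows all parameters, and outputs some $\hat x\in\X$. The proofs are in Appendix \ref{app:lower}. We first show that every term of (\ref{eq:rate}) is necessary.

\begin{theorem}\label{thm:lower}
For every algorithm with $T$ calls and radius at most $\mu$, there is an instance satisfying Assumptions \ref{asm:f} and \ref{asm:oracle} such that, with probability greater than $1/4$,
\[
f(\hat x)-f(x_\star)\ge\tilde\Omega(\min\{LD,\RR\}).
\]
\end{theorem}

\begin{remark}
The first term of $\RR$ is due to Duchi et al.\ \cite{duchi} and the third to Li and Risteski \cite{lirisk}. We include short proofs that fit our assumptions. The second term uses the same device of a hidden direction as \cite{lirisk}. Its oracle merely rounds small differences to zero, so its error depends on the pair of points.
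\end{remark}

Theorem \ref{thm:lower} shows that a radius beyond $\mu_\star$ brings no further stability. The next result shows that insisting on such a radius is harmful.

\begin{theorem}\label{thm:far}
Let $\mu\le D$. For every algorithm with $T$ calls and radius at least $\mu$, there is an instance satisfying Assumption \ref{asm:f} such that, with probability greater than $1/4$,
\[
f(\hat x)-f(x_\star)\ge\Omega\bigg(L\mu\min\Big\{1,\frac{d}{\sqrt{T\log(2T)}}\Big\}\bigg)=\tilde\Omega\bigg(\frac{\mu}{\mu_\star}\,LD\sqrt{\frac dT}\bigg).
\]
This holds even if the oracle returns both values $F(y;\xi)$ and $F(y';\xi)$ exactly.
\end{theorem}

In the hard instance, at most one point of each call is informative, and the other cannot cancel its noise. The problem then has the $d^2$ complexity that is familiar from one-point feedback \cite{shamir13}. In particular, if $T\log(2T)\le d^2$, then $D\sqrt{d/T}$ is, up to a constant factor, the largest radius that a method with error $\OO(LD\sqrt{d/T})$ can use in all of its calls. This is the largest value that POEM's schedule can take at its last step.

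PROSE may shrink its ellipsoid in every direction, so its radius has no fixed lower bound. A small modification provides one that does not depend on $T$.

\begin{proposition}\label{prop:far}
Under Assumptions \ref{asm:f} and \ref{asm:oracle}, there is an algorithm with at most $2T$ calls and radius at least $D/d$ whose error is $\tilde\OO(LD\sqrt{d/T}+d\Delta)$ with probability at least $0.9$.
\end{proposition}

\section{Conclusion}

We determined, up to logarithms, how the smoothing parameter controls the stability of two-point stochastic convex optimization. The critical radius is $D\sqrt{d/T}$ for $T\le d^2$ and stays at $D/\sqrt d$ afterwards. In the second regime, a smoothing ellipsoid attains the optimal complexity and the optimal error tolerance together.

Our results are theoretical, and we have not optimized constants or logarithms. One further question remains open. If \emph{every} call must have radius at least $\mu$ and $T>d^2$, then our bounds place the largest $\mu$ that permits a near-optimal rate only between $D\max\{\sqrt{d/T},1/d\}$ and $\tilde\OO(D/\sqrt d)$.

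\appendix

\section{Some Basic Results}\label{app:basic}

We use the following two standard results.

\begin{lemma}[see \cite{ledoux}]\label{lem:conc}
Let $v\sim\mathbb U(\mathbb S^{d-1})$ and $s>0$. For every $w\in\R^d$, we have $\PP(|\ip vw|>s\norm w)\le2\mathrm e^{-ds^2/2}$, and the same bound holds for $\mathbb U(\mathbb B^d)$. For every $1$-Lipschitz function $h$, we have $\PP(|h(v)-\E h(v)|>s)\le2\mathrm e^{-ds^2/4}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 1.2]{tropp}}]\label{lem:freedman}
Let $X_0,\dots,X_{T-1}$ be symmetric $d\times d$ martingale differences with $\norm{X_k}\le B$ and $\norm{\sum_k\E_k[X_k^2]}\le V$ almost surely. Then for $s>0$,
\[
\PP\Big(\exists t\le T:\ \lambda_{\max}\Big(\sum_{k<t}X_k\Big)\ge s\Big)\le d\exp\Big(-\frac{s^2/2}{V+Bs/3}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
Use the radius $\rho=\min\{\mu,\ D\sqrt{d/T}+(D\Delta\sqrt d/L)^{1/2}\}$. The exact estimator (\ref{eq:fd}) has second moment $\OO(dL^2)$, and it is unbiased for the gradient of a convex function within $L\rho$ of $f$ \cite[Lemmas 8 and 10]{shamir17}. The error adds the vector $dev/(2\rho)$. Its mean has norm at most $\sqrt d\Delta/(2\rho)$, because $\E|\ip v\theta|\le d^{-1/2}$ for unit $\theta$. The total second moment is at most $G^2=\OO(dL^2+d^2\Delta^2/\rho^2)$. With the step size $D/(G\sqrt T)$, the average iterate therefore has expected error at most
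\[
\frac{DG}{\sqrt T}+\frac{D\sqrt d\Delta}{2\rho}+2L\rho .
\]
The claim follows from $T\ge d$ and the choice of $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
The divergence theorem gives $d\,\E[h(v)v]=\E[\nabla h(u)]$ for every locally Lipschitz $h$. Taking $h=\phi$ and using $\E[v]=0$ proves the first identity. Taking $h(z)=\phi(z)z_j$ for each $j$ gives $d\,\E[\phi(v)vv^\top]=H+\E[\phi(u)]I$. Since $d\,\E[vv^\top]=I$, the second identity follows, and $H$ is symmetric.

For unit $\theta$, we have $\theta^\top H\theta=\E[\ip{\nabla\phi(u)}\theta\ip u\theta]$. On each chord of the ball parallel to $\theta$, the second factor is symmetric about zero and the first is a nondecreasing function of it. Hence $\theta^\top H\theta\ge0$.
\end{proof}

\section{The Proofs for Section \ref{sec:upper}}\label{app:upper}

Let $\alpha\triangleq\gamma b$, so that $|a_t|\le\alpha$. The settings (\ref{eq:par}) and $T\ge d$ imply $\ell\ge1$ and
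\begin{align}\label{eq:facts}
\alpha\le\frac{\sqrt{d/T}}{200\,\ell^{3/2}},\quad
\gamma\Delta\le\frac{d}{200T\sqrt\ell},\quad
\gamma L\nu\le\frac{\sqrt{d/\ell}}{1200},\quad
\mathrm e^{-\ell}\le\frac1{10dT},\quad
W\ge8\sqrt d,\quad\beta\ge8 .
\end{align}
In particular $|a_t|\le1/200$, so every $C_t$ has a positive determinant.

\subsection{Proof of Lemma \ref{lem:model}}

Let $B(u)=\phi(0)-\phi(u)+\ip{\nabla\phi(u)}u$. Convexity gives $B(u)\ge0$. Jensen's inequality gives $\E\phi(u)\ge\phi(0)$, so $\E B(u)\le\tr H$. The gradient inequality at $u$ reads
\[
\phi(w)-\phi(0)\ge\ip{\nabla\phi(u)}w-B(u).
\]
Multiply it by the weight $\omega(u)=\beta+\clip_\beta(\ip uw)$, which lies in $[0,2\beta]$ and has mean $\beta$ by symmetry. Taking expectations yields
\[
\beta\big(\phi(w)-\phi(0)\big)\ge\E\big[\omega(u)\ip{\nabla\phi(u)}w\big]-2\beta\tr H .
\]
Without the clipping, the expectation on the right would equal $\beta\ip gw+w^\top Hw$. The clipping changes it by at most $M\,\E(|\ip uw|-\beta)_+$. \qed

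\subsection{Proof of Lemma \ref{lem:size}}

The first two claims follow from the independence of $\xi_t$ and from $\norm{C_t}\le\nu$. For the third, condition also on $\xi_t$. The function $h(z)=F(x_t+C_tz;\xi_t)/(L\nu)$ is $1$-Lipschitz; let $m$ be its mean on the sphere. Write $u_t=\varrho v'$ with $v'\sim\mathbb U(\mathbb S^{d-1})$ and $\varrho=\norm{u_t}$. Then
\[
\frac{|Z_t|}{L\nu}\le|h(v_t)-m|+|h(v')-m|+(1-\varrho).
\]
We have $\PP(1-\varrho>s)=(1-s)_+^d\le\mathrm e^{-ds^2}$. Together with Lemma \ref{lem:conc}, this gives $\PP_t(|Z_t|>3L\nu s)\le5\mathrm e^{-ds^2/4}$. Take $s=2\sqrt{\ell/d}$. \qed

\subsection{Proof of Lemma \ref{lem:shape}}

Fix $t<\tau$, and let $g_t$ and $H_t$ be the quantities of Lemma \ref{lem:mom} for $\phi_t$. Since clipping is $1$-Lipschitz,
\begin{align}\label{eq:clip}
|Y_t-Z_t|\le\Delta+|Z_t|\,\mathbf 1\{|Z_t|>b\}.
\end{align}
Lemmas \ref{lem:mom} and \ref{lem:size}, the identity $\E[v_tv_t^\top]=I/d$ and (\ref{eq:facts}) then give
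\begin{align}\label{eq:drift}
\E_t[a_tv_tv_t^\top]=\frac\gamma dH_t+E_t,\qquad\text{where}\qquad
\norm{E_t}\le\frac{\gamma\Delta}d+10\gamma L\nu\mathrm e^{-\ell}\le\frac1{100T}.
\end{align}

\paragraph{The spectral norm.} Let $\chi_t=(1+a_t)^{-2}-1$. Then $|\chi_t|\le3\alpha$ and $\chi_t\le-2a_t+4a_t^2$. The update of $C_t$ gives
\[
S_t\triangleq\frac{C_{t+1}C_{t+1}^\top-C_tC_t^\top}{\nu^2}=\frac{\chi_t}{\nu^2}\,C_tv_tv_t^\top C_t^\top .
\]
Using $\norm{C_t}\le\nu$, $H_t\succeq0$ and (\ref{eq:drift}), we obtain
\[
\norm{S_t}\le3\alpha,\qquad
\E_t[S_t^2]\preceq\frac{9\alpha^2}dI,\qquad
\E_t[S_t]\preceq\Big(\frac1{50T}+\frac{4\alpha^2}d\Big)I\preceq\frac1{20T}I .
\]
Apply Lemma \ref{lem:freedman} to $(S_t-\E_t[S_t])\mathbf 1\{t<\tau\}$ with $B=6\alpha\le0.03/\ell$, $V=9\alpha^2T/d\le0.001/\ell$ and $s=1/2$. With probability at least $1-d\mathrm e^{-\ell}$, all $t\le\tau$ satisfy
\[
C_tC_t^\top\preceq\Big(\frac14+\frac1{20}+\frac12\Big)\nu^2I\preceq\nu^2I .
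\]

\paragraph{The determinant.} Let $A_t=C_t^{-1}$ and $N_t=\nu^2\norm{A_t}_F^2/(4d)$, so that $N_0=1$. From $A_{t+1}=(I+a_tv_tv_t^\top)A_t$, we get
\[
\norm{A_{t+1}}_F^2=\norm{A_t}_F^2+(2a_t+a_t^2)\norm{A_t^\top v_t}^2 .
\]
Since $\nabla\phi_t(u)=C_t^\top\nabla f(x_t+C_tu)$, we have
\[
\tr(A_t^\top H_tA_t)=\E_u\ip{\nabla f(x_t+C_tu)}{A_t^\top u}\le L\norm{A_t}_F .
\]
Hence (\ref{eq:drift}) and (\ref{eq:facts}) show that, for $t<\tau$,
\[
\E_t[N_{t+1}]\le\Big(1+\frac1{50T}+\frac{\alpha^2}d\Big)N_t+\frac{\gamma L\nu}{d^{3/2}}\sqrt{N_t}
\le\Big(1+\frac1{2T}\Big)N_t+\sqrt{N_t}\le\Big(1+\frac1T\Big)N_t+T .
\]
Thus $(N_t+T^2)(1+1/T)^{-t}$, stopped at $\tau$, is a nonnegative supermartingale with initial value at most $2T^2$. By Ville's inequality, $N_t\le\mathrm e^\ell$ for all $t\le\tau$ with probability at least $1-6T^2\mathrm e^{-\ell}$. The AM--GM inequality for the squared singular values of $C_0A_t$ gives $\log\det(C_0A_t)\le(d/2)\log N_t$. A union bound and $d\le T^2$ complete the proof. \qed

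\subsection{Proof of Proposition \ref{prop:pot}}

Fix $t<\tau$, and define $p_t=\ip{v_t}{w_t}$ and $q_t=p_t^2+\beta p_t-2\beta$.

\paragraph{One step.} The updates give
\[
C_{t+1}^{-1}(x_\star-z_{t+1})=w_t+a_t(p_t+\beta)v_t .
\]
The projection does not increase the norm of this vector, because $x_\star\in\X$. Also,
\[
\log\det C_{t+1}-\log\det C_t=-\log(1+a_t)\le-a_t+a_t^2 .
\]
Therefore
\begin{align}\label{eq:step}
\Phi_{t+1}-\Phi_t\le a_tq_t+a_t^2\Big(\frac12(p_t+\beta)^2+2\beta\Big).
\end{align}

\paragraph{The drift.} Since $\norm{w_t}\le W$, Lemma \ref{lem:conc} gives
\[
\PP_t(|p_t|>\beta)\le2\mathrm e^{-\ell}
\qquad\text{and}\qquad
\E_t(|\ip{u_t}{w_t}|-\beta)_+\le2W\mathrm e^{-\ell}.
\]
Moreover, $|\ip{\nabla\phi_t}{w_t}|\le L\norm{x_\star-x_t}\le LD$. Lemmas \ref{lem:mom}, \ref{lem:model} and \ref{lem:size}, with $\norm{v_t}=1$, yield
\begin{align}\label{eq:exact}
d\,\E_t[Z_tq_t]=w_t^\top H_tw_t+\beta\ip{g_t}{w_t}-2\beta\tr H_t\le-\beta\big(f(x_t)-f(x_\star)\big)+2LDW\mathrm e^{-\ell}.
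\end{align}
From $\E_t[p_t^2]\le W^2/d$ and $W\ge8\sqrt d$, we also have
\[
\E_t|q_t|\le\frac{W^2}d+\frac{\beta W}{\sqrt d}+2\beta\le\frac{3\sqrt\ell\,W^2}d
\qquad\text{and}\qquad |q_t|\le3\sqrt\ell\,W^2 .
\]
Let $\bar q_t=q_t\mathbf 1\{|p_t|\le\beta\}$. Inequality (\ref{eq:clip}) implies
\[
|Y_t\bar q_t-Z_tq_t|\le\Delta|q_t|+|Z_tq_t|\,\mathbf 1\{|p_t|>\beta\text{ or }|Z_t|>b\}.
\]
The event in the indicator has conditional probability at most $7\mathrm e^{-\ell}$. Combining these bounds with (\ref{eq:exact}), $D=\nu W/8$ and (\ref{eq:facts}), we obtain
\begin{align}\label{eq:mean}
\E_t[a_t\bar q_t]+\frac{\gamma\beta}d\big(f(x_t)-f(x_\star)\big)
\le\frac{3\gamma\Delta\sqrt\ell\,W^2}{d}+43\gamma L\nu\sqrt\ell\,W^2\mathrm e^{-\ell}\le\frac{W^2}{50T}.
\end{align}

\paragraph{Summation.} With probability at least $1-2T\mathrm e^{-\ell}$, we have $|p_t|\le\beta$ for all $t<\tau$. In that case $q_t=\bar q_t$, and the last terms of (\ref{eq:step}) sum to at most $3T\alpha^2\beta^2\le0.001W^2$.

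We always have $|a_t\bar q_t|\le3\alpha\beta^2$. By the maximal Azuma--Hoeffding inequality, with probability at least $1-\mathrm e^{-\ell}$, all $t\le\tau$ satisfy
\[
\sum_{k<t}\big(a_k\bar q_k-\E_k[a_k\bar q_k]\big)\le3\alpha\beta^2\sqrt{2T\ell}\le0.043W^2 .
\]
Now sum (\ref{eq:step}), apply (\ref{eq:mean}), and note that $0.02+0.001+0.043<1/15$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

If $L$ and $\Delta$ are known, run PROSE with $\delta=0.1$ when $d\Delta\le(LD\Delta\sqrt d)^{1/2}$. Otherwise, use Lemma \ref{lem:iso} and Markov's inequality. This proves the first claim. For the second, we build a short list of candidates and compare them.

\paragraph{A range for $L$.} Fix $x_0\in\X$. Make $T$ calls $(x_0+\mu v,x_0)$ with independent $v\sim\mathbb U(\mathbb S^{d-1})$, and let $M$ be the largest absolute response. Let $Z=|F(x_0+\mu v;\xi)-F(x_0;\xi)|\in[0,L\mu]$ for fresh $(v,\xi)$. By exchangeability, $Z$ exceeds all of the $T$ exact absolute differences with probability at most $1/T$. Markov's inequality shows that, with probability at least $0.95$ over these $T$ calls,
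\[
\E[Z]\le M+\Delta+20L\mu/T .
\]
For $g\in\partial f(x_0)$, convexity gives $\E[Z]\ge\mu\,\E\ip gv_+\ge\mu\norm g/(3\sqrt d)$. Hence
\[
f(x_0)-f(x_\star)\le D\norm g\le\frac{3D\sqrt d}{\mu}\Big(M+\Delta+\frac{20L\mu}T\Big).
\]
If $M\le L\mu/T$, then $x_0$ has error $\OO(\RR)$. The same is true if $\Delta\ge L\mu$, because then $\RR\ge LD$. In the remaining case, $\Delta<L\mu$ and $M/(2\mu)\le L\le TM/\mu$.

\paragraph{The candidates.} Put $x_0$ on the list. If $M>0$, then for all integers $0\le i,j\le\lceil\log_2T\rceil$, run the first algorithm with $L'=2^iM/\mu$ and $\Delta'=2^{-j}L'\mu$, and add its output. Every run has radius at most $\mu$, whether or not its parameters are valid. In the remaining case above, some pair satisfies
\[
L\le L'\le2L\qquad\text{and}\qquad\Delta\le\Delta'\le2\Delta+2L\mu/T .
\]
Since $\mu\le D$ and $T\ge d$, these values change $\RR$ by at most a constant factor. The corresponding run has error $\tilde\OO(\RR)$ with probability at least $0.9$.

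\paragraph{The selection.} For a candidate $x$, divide the segment from $x_0$ to $x$ into $m=\lceil D/\mu\rceil$ equal pieces. Call the oracle on the end and the start of a uniformly random piece, and multiply the response by $m$. The exact part of the result has mean $f(x)-f(x_0)$ and absolute value at most $LD$. The error is at most $m\Delta\le2D\Delta/\mu$.

Average $T$ such results for each candidate. By Hoeffding's inequality, with probability at least $0.95$, all averages are accurate to $\tilde\OO(LD/\sqrt T)+2D\Delta/\mu$. Output the candidate with the smallest average. The total failure probability is at most $0.2$. \qed

\section{The Proofs for Section \ref{sec:lower}}\label{app:lower}

In the lower bounds, we rescale so that $L=1$ and $\X=\mathbb B^d$. For $s\in\{\pm1\}^d$, let $s^{(i)}$ be $s$ with its $i$-th sign flipped. We use the following form of Assouad's argument.

\begin{lemma}\label{lem:assouad}
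Let $s$ be uniform on $\{\pm1\}^d$, let $P_s$ be the law of the transcript given $s$, and let $c_0=10^{-5}$. Suppose that $\sum_i\KL(P_s\|P_{s^{(i)}})\le c_0d$ for every $s$. Then every function $\hat\theta$ of the transcript with $\norm{\hat\theta}\le1$ satisfies $\PP(\ip s{\hat\theta}\ge\sqrt d/2)\le0.7$.
\end{lemma}

\begin{proof}
Let $m_i$ be the posterior mean of $s_i$. Then $\E[m_i^2]\le\E|m_i|\le\E_s[\mathrm{TV}(P_s,P_{s^{(i)}})]$. The inequalities of Pinsker and Jensen give $\E\norm m^2\le d\sqrt{c_0/2}$. Thus $X=\ip s{\hat\theta}/\sqrt d$ satisfies $\E[X]\le(c_0/2)^{1/4}\le0.05$. Markov's inequality for $1+X\ge0$ gives $\PP(X\ge1/2)\le1.05/1.5=0.7$.
\end{proof}

We set $\sigma=1/(4\sqrt{2\log(50dT)})$. Our stochastic instances use at most $dT$ variables of the form $\clip_{1/4}(\sigma\zeta)$, where $\zeta$ is standard Gaussian. These variables have mean zero, and with probability at least $0.96$ none of them is clipped. We therefore compute divergences without the clipping and add $0.04$ to the probability in Lemma \ref{lem:assouad}.

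\subsection{Proof of Theorem \ref{thm:lower}}

It suffices to treat each term of $\RR$ separately, capped at one. In each case we draw the instance at random, so the bound holds for some fixed instance.

\paragraph{The first term.} Let $\kappa=\min\{1/2,\ \sigma\sqrt{c_0d/(2T)}\}$ and
\[
F(x;\zeta)=\frac1{\sqrt d}\sum_{i=1}^d\big(\clip_{1/4}(\sigma\zeta_i)-\kappa s_i\big)x_i .
\]
This function is linear and $1$-Lipschitz, and we let the oracle be exact. Without clipping, the response to a call with $z=y-y'\ne0$ is Gaussian with mean $-\kappa\ip sz/\sqrt d$ and variance $\sigma^2\norm z^2/d$. Flipping $s_i$ contributes the divergence $2\kappa^2z_i^2/(\sigma^2\norm z^2)$. The chain rule gives
\[
\sum_i\KL(P_s\|P_{s^{(i)}})\le2T\kappa^2/\sigma^2\le c_0d .
\]
An error of at most $\kappa/2$ requires $\ip s{\hat x}\ge\sqrt d/2$, which has probability at most $0.74$. Finally, $\kappa=\tilde\Omega(\sqrt{d/T})$.

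\paragraph{A hidden direction.} For the other two terms, let $n\sim\mathbb U(\mathbb S^{d-1})$ and $\theta=\min\{1,\sqrt{2\log(64T)/d}\}$. Call a vector $z$ \emph{typical} if $|\ip nz|\le\theta\norm z$. By Lemma \ref{lem:conc}, a fixed vector is typical with probability at least $1-1/(32T)$.

We will construct convex $1$-Lipschitz functions $F=f_n$, a function $f_0$ that does not depend on $n$, and a number $\kappa$ such that
\begin{itemize}
\item[(a)] $f_n(x)\ge-\kappa\ip nx$ for all $x$, and $f_n(n)\le-\kappa$;
\item[(b)] $f_0(y)-f_0(y')$ is within $\Delta$ of $f_n(y)-f_n(y')$ whenever $y$, $y'$ and $y-y'$ are typical.
\end{itemize}
The oracle returns $f_0(y)-f_0(y')$ whenever this is allowed, and the exact difference otherwise.

Consider the run in which all responses come from $f_0$. It is independent of $n$. With probability at least $1/2-3/32>1/4$, all $3T$ vectors in (b) are typical and the output satisfies $\ip n{\hat x}\le0$. On this event, the true run coincides with this one, and by (a) its error is at least $\kappa$.

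\paragraph{The second term.} Take $f_0=0$ and $f_n(x)=-\kappa\ip nx$ with $\kappa=\min\{1,\Delta/(2\mu\theta)\}$. Property (a) is clear, and (b) follows from $\norm{y-y'}\le2\mu$. We have $\kappa=\tilde\Omega(\min\{1,\Delta\sqrt d/\mu\})$.

\paragraph{The third term.} Let $\kappa=\min\{1,\sqrt{\Delta/(4\theta)},\Delta/(4\theta^2)\}$, $r=2\max\{\kappa,\theta\}$ and $c=2\kappa/r\in[\kappa,1]$. Define
\[
\psi_n(x)=\max\{\ip px:\ \norm p\le1,\ \ip pn\le\theta\},
\]
and take
\[
f_n(x)=\max\{-\kappa\ip nx,\ c(\psi_n(x)-r)\},\qquad f_0(x)=c(\norm x-r)_+ .
\]
Property (a) holds because $\psi_n(n)\le\theta\le r/2$. For typical $x$, we have $\psi_n(x)=\norm x$ and
\[
\kappa|\ip nx|\le\kappa\theta\norm x\le\kappa\theta r+f_0(x).
\]
Hence $f_n(x)\le f_0(x)+\kappa\theta r$. Conversely, $f_n(x)\ge f_0(x)$ if $\norm x\ge r$, and $f_n(x)\ge-\kappa\theta r=f_0(x)-\kappa\theta r$ otherwise. Since $2\kappa\theta r\le\Delta$, property (b) follows. We have $\kappa=\tilde\Omega(\min\{1,(\Delta\sqrt d)^{1/2},d\Delta\})$. \qed

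\subsection{Proof of Theorem \ref{thm:far}}

Let $r=\mu/2\le1$, $\psi(x)=(\norm x-r)_+$ and $\kappa=\min\{1/4,\ \sigma d\sqrt{c_0/T}\}$. For independent standard Gaussians $\zeta$ and $\zeta'$, define
\begin{align*}
f_s(x)&=\max\Big\{-\frac{\kappa\ip sx}{\sqrt d},\ \frac{\norm x}2-\frac r4\Big\}+\frac{\psi(x)}4,\\
F(x;\zeta,\zeta')&=f_s(x)+\clip_{1/4}(\sigma\zeta)\,\psi(x)+\mu\zeta'.
\end{align*}
The total coefficient of $\psi$ in $F$ lies in $[0,1/2]$. Thus $F$ is convex and $1$-Lipschitz, and its mean is $f_s$.

If $\norm x\ge r$, the second entry of the maximum is at least $\norm x/4$, so $f_s(x)$ does not depend on $s$. A call is therefore informative only if one of its points, say $y$, has $\norm y<r$. In that case $\norm{y'}>3r$, so $\psi(y)=0$ and $\psi(y')\ge\mu$.

Flipping $s_i$ leaves $f_s(y')$ unchanged and changes $f_s(y)$ by some $h_i$ with $|h_i|\le2\kappa|y_i|/\sqrt d$. Without clipping, this has the same effect on the two returned values as shifting $\zeta'$ by $h_i/\mu$ and $\zeta$ by $-h_i/(\sigma\psi(y'))$. The call therefore contributes a divergence of at most $h_i^2/(\sigma\mu)^2$. By the chain rule,
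\[
\sum_i\KL(P_s\|P_{s^{(i)}})\le\frac{4T\kappa^2r^2}{d\sigma^2\mu^2}=\frac{T\kappa^2}{d\sigma^2}\le c_0d .
\]

The point $rs/(3\sqrt d)\in\X$ has value $-\kappa r/3$. An error below $\kappa r/12$ thus requires $f_s(\hat x)<-\kappa r/4$. This forces $\norm{\hat x}<r/2$ and $\ip s{\hat x}>r\sqrt d/4$. Lemma \ref{lem:assouad} with $\hat\theta=\hat x/\max\{\norm{\hat x},r/2\}$ bounds the probability of this event by $0.74$. Since $d\le T$, the quantity $\kappa r/12$ has the claimed order. \qed

\subsection{Proof of Proposition \ref{prop:far}}

Run PROSE with $\delta=0.1$, $\mu=\infty$, the error level $2\Delta$, and the Lipschitz bound $L'=3\ell^{3/2}L$. If it requests a pair with $\norm{y-y'}\ge2D/d$, pass the pair to the oracle. Otherwise, choose $z$ with $\norm{z-y'}=2D/d$ such that $y'$ lies on the segment from $y$ to $z$. Return the response to $(y,z)$ minus the response to $(y',z)$. Both calls have radius at least $D/d$.

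The result has error at most $2\Delta$. Its exact part has mean $f(y)-f(y')$ and absolute value at most $6LD/d$. With the chosen parameters,
\[
6LD/d\le2L'\nu=6LD/\sqrt d\qquad\text{and}\qquad6LD/d\le b=18LD\sqrt\ell/d .
\]
Hence the three properties in Lemma \ref{lem:size} hold with $L'$ in place of $L$. The proof of Theorem \ref{thm:prose} applies without change and gives the claim. \qed

\end{document}
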